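# Density Estimation Below the Bin Width for Bounded Semianalytic Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers estimating a density on the unit cube of $\mathbb R^d$ when $n$ independent observations are recorded only as counts in $N^d$ equal bins. The density is assumed to be bounded and to have a semianalytic subgraph. This permits jumps, ridges with rational exponents, corners and cusps along unknown curved sets. One estimator, told nothing about the singularities, has expected $L_1$ error at most $C(n^{-1/2+\delta}+e^{-cN})$ for every such density and every $\delta>0$, with constants depending on the density and on $\delta$. The parametric exponent is therefore reached as soon as $N/\log n\to\infty$, even though the singularities must then be located far below the width of a bin.Lower bounds show that the condition on $N$ is necessary, that boundedness cannot be dropped, and that the constants cannot be uniform in the density. The estimate is always a bona fide density. The results are information-theoretic, and no efficient algorithm is given.

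**Keywords:** nonparametric estimation, binned data, subcell resolution, semianalytic sets

## I. DENSITY ESTIMATION FROM BINNED DATA

Measurements are often rounded before they are analyzed: photons are assigned to pixels, and arrival times to clock ticks. The multiscale method of Willett and Nowak [1] starts from such counts. By fitting polynomials of free degree on dyadic intervals, it comes within logarithmic factors of the parametric rate for univariate densities $\beta_0t^{\beta_1}+\beta_2$. To avoid a resolution limit it uses about as many bins as observations, and its target is the vector of bin probabilities. That paper ends by pointing to the much richer singularities of multivariate densities.

This leaves two questions. How fine must the bins really be? Which multivariate singularities can be recovered from them? It is shown here that, in any dimension, slightly more than $\log n$ bins per axis suffice to recover every bounded semianalytic density with $L_1$ error $n^{-1/2+o(1)}$. A constant multiple of $\log n$ does not suffice for the whole class.

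### A. Relation to Binned and Subcell Estimators

Statistical analyses of binning, such as [2, 3], concern smooth densities and give discretization errors that are powers of the bin width. Sarkar and Baichoo [4] obtain a root-$n$ rate from pixel counts in a finite-dimensional model of a junction. For general tame functions and sets, without binning, algebraic approximation rates appear in [5, 6].

Recovering a jump inside a cell goes back to Harten [7]. In one dimension, subcell methods have high algebraic order once the mesh falls below a scale that depends on the function, but only low order uniformly [8]. Cohen, Mula and Somacal [9] obtain high algebraic orders for planar interfaces from cell averages.

Other kinds of data have also been studied. Spectral data give exponential accuracy on known intervals of analyticity [10], and unknown jumps of a univariate function can be located from them to algebraic order [11]. Moments determine certain polynomial sublevel sets exactly [12], and they can be used to approximate a graph through polynomials that nearly vanish on it [13]. For smooth functions, the tension between exponential convergence and stability on equispaced grids is quantified in [14].

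None of these results gives exponential accuracy, or a near-parametric rate, from cell data with arbitrary unknown semianalytic singularities.

### B. Estimation Below the Bin Width

The counts carry no direct information about the shape of the density inside a bin. That shape has to be inferred from the regions that the bins do resolve. This is done in three steps.

1. The counts determine the smooth parts of the graph of the density, and the smooth parts of its jump set, with almost no loss of accuracy.
2. This accuracy propagates along the complexified graph into its singular points.
3. Near a singular point, a small error in a defining equation normally moves the zero set by a fractional power of that error. The motion is only linear among equations of the same singularity type. There are countably many types, so a suitable one can be selected from the data.

The second step adapts Pleśniak's accessibility argument [15] to a singular hypersurface. The types in the third step are Zariski's towers of discriminants, in the form used in [16]. The proof combines Jung's method of resolution with a maximum principle on tori, as in [17]. Selecting the first adequate class from a countable list is the principle behind [18, 19].

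Section II defines the model and Section III the estimator. Section IV bounds its error, and Section V shows in what ways the bound is sharp. Section VI gives examples, and Section VII lists open problems. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

Let $X_1,\dots,X_n$ be independent with a density $f$ that vanishes outside $[0,1]^d$. All densities below have this support restriction. The cube is divided into $N^d$ equal bins, and only the multinomial vector of counts is observed.

A *grid box* is a product of intervals with endpoints in $N^{-1}\mathbb Z$. The counts determine the empirical probability $P_n(R)$ of every grid box $R$. The case $n=\infty$, in which $P_n(R)=\int_Rf$, is allowed. The part of a function $h$ that the bins can see is measured by

$$\|h\|_N=\max_{R\ \text{a grid box}}\Big|\int_Rh\Big|.$$

The loss is the $L_1$ distance between the densities themselves. It dominates the squared Hellinger distance $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

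A subset of Euclidean space is *semianalytic* if, near every point of the space, it is a finite Boolean combination of sets $\{a>0\}$ with $a$ real analytic. Let $\mathcal S_d$ be the set of bounded densities whose subgraph

$$E_f=\{(x,t)\in\mathbb R^{d}\times\mathbb R:\ t<f(x)\}$$

is semianalytic.

For example, start from finitely many functions analytic near the closed cube. Apply any finite sequence of arithmetic operations, real roots, maxima, minima, and case distinctions by inequalities. If the result is a bounded density, it belongs to $\mathcal S_d$ by the Tarski–Seidenberg theorem. Neither the formula nor the analytic functions in it are assumed known. No transversality condition or lower bound on the jumps is imposed.

## III. SUB-BIN DENSITY ESTIMATION

The estimator rests on a deterministic result, proved in Appendix II.

**Theorem 1** *For every $\delta\in(0,1)$ there are $L_1$-closed sets of densities $\mathcal K_1,\mathcal K_2,\dots$ whose union contains $\mathcal S_d$, and constants $C_j$, such that the members of $\mathcal K_j$ are bounded by $C_j$ and*

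$$\|f-g\|_1\le C_j\big(\|f-g\|_N^{1-\delta}+e^{-N/C_j}\big)\qquad\text{for all } f,g\in\mathcal K_j,\ N\ge1.\tag{1}$$

Write $\mathcal K^k_j$ for the classes corresponding to $\delta=1/(k+1)$. They are fixed in advance and depend only on $d$. Put $\tau_n=n^{-1/2}\log n$ and $\tau_\infty=0$. A density $g$ *fits* the counts if

$$\Big|\int_Rg-P_n(R)\Big|\le\tau_n\quad\text{for every grid box }R.$$

The estimator is defined as follows.

1. For each $k\le N$, let $j(k)$ be the least $j$ such that $\mathcal K_j^k$ contains a density that fits. Such a $j$ exists because the histogram belongs to $\mathcal S_d$.
2. Take the largest $k\le N$ for which $\mathcal K^1_{j(1)}\cap\dots\cap\mathcal K^k_{j(k)}$ contains a density that fits. Let $\hat f$ be such a density.

The index $j$ plays the role of a description length. For finite $n$ the counts take finitely many values, so measurability is automatic.

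## IV. UPPER BOUNDS ON ESTIMATION ERROR

**Theorem 2** *For every $f\in\mathcal S_d$ and $\delta\in(0,1/2)$ there are constants $C,c>0$, depending on $f$ and $\delta$, such that for all $n$ and $N$,*

$$\mathbb E\|\hat f-f\|_1\le C\big(n^{-1/2+\delta}+e^{-cN}\big).\tag{2}$$

The two terms in (2) give the following consequences.

**Corollary 1** *If $N/\log n\to\infty$, then for every $f\in\mathcal S_d$ both $\mathbb E\|\hat f-f\|_1$ and $\mathbb EH^2(\hat f,f)$ are at most $n^{-1/2+o(1)}$.*

For instance, $N\approx\log n\,\log\log n$ is enough. By Scheffé's identity, the probabilities of all Borel sets are then estimated at this rate, including sets much smaller than a bin.

**Corollary 2** *From its exact bin probabilities, every $f\in\mathcal S_d$ is recovered with $L_1$ error at most $Ce^{-cN}$, where $C,c>0$ depend on $f$.*

## V. LIMITS ON RESOLUTION

For $-1<\beta\le0$ and $0<\theta<1$, define a density on the cube by

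$$f_\theta(x)=\frac12+\frac{1+\beta}{2(1-\theta)^{1+\beta}}\,(x_1-\theta)^\beta\,\mathbf 1\{x_1>\theta\}.$$

**Theorem 3** *Let $\tilde f$ be any density estimator based on the counts, and let $N=N_n$ be any sequence.*

*(a) If $\liminf N_n/\log n<\infty$, then for every $\eta>0$ there is a density $f$, analytic on the closed cube, with $\mathbb E\|\tilde f-f\|_1\ge n^{-\eta}$ for infinitely many $n$. With exact bin probabilities, for every $c>0$ there is such a density with error at least $e^{-cN}$ for infinitely many $N$.*

*(b) For each $\beta\in(-1,0]$ there are $\theta$ and $c>0$ such that, for infinitely many $n$,*

$$\mathbb E\|\tilde f-f_\theta\|_1\ge\mathbb EH^2(\tilde f,f_\theta)\ge c\,(n^{-1/2}N^{-2})^{1+\beta}.$$

By part (a), the condition in Corollary 1 is necessary, and the exponential order in Corollary 2 is optimal. Now suppose $N=n^{o(1)}$. Part (b) with $\beta=0$ shows that the exponent $1/2$ is optimal for both losses. With rational $\beta<0$ the subgraph of $f_\theta$ is still semianalytic, so boundedness cannot be dropped.

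The constants in (2) must depend on $f$, as in [8]. In one dimension, let $x_0$ be the center of a bin and $s=1/(4N)$. The two densities proportional to

$$1+(x-x_0)\mathbf 1\{x>x_0+s\},\qquad 1+(x-x_0)\mathbf 1\{x>x_0-s\}$$

have identical bin probabilities, and their $L_1$ distance is of order $N^{-2}$. Each has only two linear pieces. Good piecewise polynomial approximation therefore cannot by itself yield Theorem 2.

## VI. EXAMPLES

Each example is understood to be normalized on the cube. The functions $a_i$ and $\gamma$ are unknown and analytic.

*Edges and ridges.* Nonnegative functions $a_0+a_1\mathbf 1\{a_2>0\}+a_3|a_4|^{r}$, with $r>0$ rational, are covered in every dimension. The zero sets of $a_2$ and $a_4$ may be singular or tangent to each other, and the jump $a_1$ may vanish in places.

*A cusp.* For $1+\mathbf 1\{|x_2-\gamma(x_1)|<x_1^{10}\}$ with $0<\gamma<1$, the part of the cusp that is thinner than a bin has mass of order $N^{-11/10}$. When $N$ is polylogarithmic this is far more than $n^{-1/2}$. Theorem 2 thus requires, and provides, the position of the cusp inside the bins that it crosses.

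*A peak without an edge.* The function $1+x_1^{10}/\big((x_2-\gamma(x_1))^2+x_1^{10}\big)$ is analytic except at one point, yet has arbitrarily narrow features. Their position is governed by complex singularities, which is one reason for working with the complexified graph.

## VII. CONCLUSIONS AND OPEN PROBLEMS

For bounded semianalytic densities, the accuracy attainable from equal bins can be exponentially finer than the bin width. The parametric $L_1$ exponent is attainable throughout the class exactly when $N/\log n\to\infty$.

Three questions remain. The classes $\mathcal K_j$ are defined non-effectively, and a fast algorithm comparable to that of [1] is not known. The factor $n^\delta$ may be replaceable by a power of $\log n$ when $N$ is a sufficiently large power of $\log n$. Finally, the proof needs a local analytic equation for the graph. It does not cover general subanalytic densities, or the irrational exponents allowed in [1].

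## APPENDIX

### I. PROOF OF RISK BOUND THEOREM

**Proof of Theorem 2** First, if a bounded density $f$ does not belong to a class $\mathcal K_j$ of Theorem 1, then

$$\liminf_{N\to\infty}\ \inf_{g\in\mathcal K_j}\|f-g\|_N>0.\tag{3}$$

Otherwise there are $g_i\in\mathcal K_j$ and $N_i\to\infty$ with $\|f-g_i\|_{N_i}\to0$. The functions are uniformly bounded, and any box can be approximated by grid boxes. Hence $\|f-g_i\|_N\to0$ for each fixed $N$. By (1),

$$\limsup_{i,i'\to\infty}\|g_i-g_{i'}\|_1\le C_je^{-N/C_j}\quad\text{for every }N.$$

So $g_i$ converges in $L_1$. Its limit lies in $\mathcal K_j$ and has the same box integrals as $f$, a contradiction.

Now fix $f\in\mathcal S_d$ and $k$. For $l\le k$, let $j^*(l)$ be the least $j$ with $f\in\mathcal K^l_j$. Boxes form a Vapnik–Chervonenkis class, so $f$ fits with probability at least $1-C/n$, uniformly in $N$ [20]. On this event, every $g$ that fits satisfies $\|f-g\|_N\le2\tau_n$.

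Apply (3) to the finitely many classes $\mathcal K_j^l$ with $l\le k$ and $j<j^*(l)$. It shows that $j(l)=j^*(l)$ for all $l\le k$ once $n$ and $N$ are large. The first $k$ selected classes then all contain $f$, so $\hat f\in\mathcal K^k_{j^*(k)}$. By (1),

$$\|\hat f-f\|_1\le C\big(\tau_n^{k/(k+1)}+e^{-N/C}\big).$$

The loss never exceeds $2$, which handles the complementary event and the remaining values of $n$ and $N$. Taking $k$ large proves (2). ∎

### II. PROOF OF STABILITY THEOREM

#### A. Notation and Standard Facts

Put $D=d+1$, and write $|\cdot|$ for Lebesgue measure of sets. Then $\|f-g\|_1=|E_f\triangle E_g|$.

The *essential boundary* of a measurable set consists of the points all of whose neighborhoods meet both the set and its complement in positive measure. It is closed. The indicator of the set is almost everywhere constant on each component of its complement. Let $\Gamma_g$ denote the essential boundary of $E_g$.

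For $f\in\mathcal S_d$, the set $\Gamma_f$ is the intersection of the closures of the interiors of $E_f$ and its complement. It is therefore semianalytic with empty interior. It has dimension $d$ at each of its points, since a semianalytic set of lower dimension cannot disconnect a ball in $\mathbb R^D$.

Stratification, analytic curve selection and uniform finiteness for subanalytic sets are used as in [21, 22]. Three further facts are needed.

**F1 (Puiseux's theorem with parameters [23]).** For $f\in\mathcal S_d$ there are closed subanalytic sets $Y'\subset Y\subset\mathbb R^d$, of dimensions at most $d-2$ and $d-1$, such that $f$ is analytic off $Y$. Near each point of $Y\setminus Y'$, after permuting coordinates, $Y$ is an analytic graph $y=\gamma(x')$, where $x=(x',y)$, and

$$f(x',y)=F_\pm\big(x',|y-\gamma(x')|^{1/q}\big)\quad\text{for }\pm(y-\gamma(x'))>0.\tag{4}$$

Here $q$ is a positive integer and $F_\pm(x',u)$ are analytic near $u=0$.

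Let $\Gamma^0$ consist of the *graph points* $(x,f(x))$ with $x\notin Y$, and the *wall points* $(x,t)$ with $x\in Y\setminus Y'$ and $t$ strictly between $F_-(x',0)$ and $F_+(x',0)$. This is a relatively open subanalytic subset of $\Gamma_f$, and its complement in $\Gamma_f$ has dimension less than $d$.

**F2 (Resolution of singularities [24]).** Locally, a complex analytic set is the image of a complex manifold under a proper holomorphic map that is an isomorphism over the regular points, whose preimage is dense. Also, near a compact set, finitely many nonzero holomorphic functions become locally monomials times units after composition with a proper surjective holomorphic map from a manifold of the same dimension.

**F3 (Two-constants theorem).** Let $W\subset\mathbb C^m$ be open, let $\Omega\subset W\cap\mathbb R^m$ be open in $\mathbb R^m$, and let $\delta>0$. There is a complex neighborhood $W'$ of $\Omega$ with the following property. Every plurisubharmonic $u\le0$ on $W$ with $u\le-1$ on $\Omega$ satisfies $u\le-1+\delta$ on $W'$. This follows from the one-variable theorem [25], applied to each variable in turn. In particular, a holomorphic function bounded by $1$ on $W$ and by $\varepsilon$ on $\Omega$ is bounded by $\varepsilon^{1-\delta}$ on $W'$.

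#### B. Types and Models

Let $\Pi=\mathbb D_1\times\dots\times\mathbb D_D$ be a polydisc in some complex linear coordinates, and put $\Pi_j=\mathbb D_1\times\dots\times\mathbb D_j$. Given $H=H_D$ holomorphic near $\overline\Pi$, define $H_{D-1},\dots,H_0$ as follows.

Require that $H_j$ have no zeros on $\overline\Pi_{j-1}\times\partial\mathbb D_j$. Let $m_j$ be the largest number of distinct zeros of $H_j(w,\cdot)$ in $\mathbb D_j$, for $w\in\overline\Pi_{j-1}$. Set

$$s_a(w)=\frac1{2\pi i}\oint_{\partial\mathbb D_j}y^a\,\frac{\partial_yH_j}{H_j}\,dy,\qquad H_{j-1}=\det(s_{a+b})_{0\le a,b<m_j}.\tag{5}$$

An empty determinant equals $1$. If there are $m_j$ distinct zeros $r_i$ with multiplicities $\mu_i$, the determinant is $\prod_i\mu_i\prod_{i<k}(r_i-r_k)^2$. If there are fewer, it is zero. When the requirement holds at every level, $H$ has *type* $(m_1,\dots,m_D)$ on $\Pi$. The type depends only on the zeros of $H$ and their multiplicities.

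Every nonzero germ at a point $p$ has a type on arbitrarily small polydiscs containing $p$. Choose the last coordinate direction so that the germ does not vanish identically on the line through $p$. Choose $\mathbb D_D$ so that $p$ is the only possible zero in the closed disc. Then (5) defines a nonzero germ $H_{D-1}$, and the construction is repeated in the first $D-1$ coordinates. The directions need only be generic and the conditions on the discs are open, so all these choices can be rational.

An *elementary class* is the set of bounded densities $g$ satisfying one of the conditions below. All centers, radii, bounds, coordinate changes and polynomial coefficients have rational real and imaginary parts.

- **(E1)** $g\le M$, and $g$ is within $\eta$ in $L_1([0,1]^d)$ of a given polynomial.
- **(E2)** On the real points of a given polydisc, $g$ agrees almost everywhere with a function that is holomorphic and bounded by $M$ on that polydisc.
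- **(E3)** For a given ordering of coordinates, integer $q$, polydisc $W\subset\mathbb C^{d-1}$ and radius $r$, the density $g$ has the form (4), with functions $\gamma_g$ and $G_\pm$, for almost all real $(x',y)$ with $x'\in W$ and $|y-\gamma_g(x')|<r^q$. These functions are holomorphic on $W$ and $W\times\{|u|<r\}$, respectively, real at real points, and uniformly within $\eta$ of given polynomials.
- **(E4)** For a given ball $U\subset\mathbb C^D$, some holomorphic $Q$ on $U$ vanishes on $\Gamma_g\cap U$, is uniformly within $\eta$ of a given polynomial, and has a given type on a given polydisc with closure in $U$.

A *model* is a finite intersection of elementary classes. There are countably many models.

Fix $f\in\mathcal S_d$, and write

$$\omega=C\big(\|f-g\|_N^{1-\delta}+e^{-N/C}\big).$$

The constant $C$ may grow from line to line, but never depends on $g$ or $N$. A fixed number of steps raise $\omega$ to a power arbitrarily close to $1$. These losses are absorbed by starting with a smaller $\delta$.

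The following four lemmas are proved in Appendix III.

**Lemma 1** *For each $z\in\Gamma^0$ and $\delta>0$ there are a neighborhood $O$ of $z$ and a model $T\ni f$ such that, for all $g\in T$ and all $N$, every point of $\Gamma_f\cap O$ is within $\omega$ of $\Gamma_g$.*

**Lemma 2** *For each $p\in\Gamma_f$ there is a square-free holomorphic germ $P$ at $p$, vanishing on $\Gamma_f$, with the following property. For every sufficiently small ball $U\ni p$ and every $\delta>0$, there are a compact set $K\subset\Gamma^0\cap U$ and a neighborhood $V\subset U$ of $p$ such that*

$$\sup_{V\cap\{P=0\}}|Q|\le\Big(\sup_K|Q|\Big)^{1-\delta}$$

*whenever $Q$ is holomorphic on $U$ and $|Q|\le1$.*

**Lemma 3** *Let $H$ have a type on $\Pi$, and let $K\subset\Pi$ be compact. There are $C,\varepsilon_0>0$ with the following property. If $H'$ has the same type on $\Pi$ and $\sup_{\overline\Pi}|H'-H|\le\varepsilon\le\varepsilon_0$, then every zero of $H'$ in $K$ is within $C\varepsilon$ of a zero of $H$ in $\Pi$.*

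**Lemma 4** *Let $P\not\equiv0$ be holomorphic near the closure of a ball $U\subset\mathbb C^D$, with nonempty zero set $Z$ in $\overline U$. Let $B\subset U$ be a closed real ball. There are $v,C>0$ with the following property. If $|E\triangle E'|<v$, and all points in $B$ of the essential boundaries of $E$ and $E'$ are within $\varepsilon$ of $Z$, then $|(E\triangle E')\cap B|\le C\varepsilon$.*

#### C. Proof of Theorem 1

The main task is to find a model $T\ni f$ such that

$$\|f-g\|_1\le\omega\qquad\text{for all }g\in T\text{ and all }N.\tag{6}$$

Since $\|f-g\|_1\le2$, it may be assumed that $\omega$ is below any fixed threshold.

Let $p\in\Gamma_f$. Take $P,U,K,V$ from Lemma 2, with $U$ rational and $P$ holomorphic near $\overline U$. Choose a rational polydisc $\Pi\ni p$, with $\overline\Pi\subset V$, on which $P$ has a type. Take a class (E4) that contains $f$ through the choice $Q=P$, with this type and a small $\eta$. Intersect it with finitely many models from Lemma 1 whose neighborhoods cover $K$.

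Let $g$ belong to this model, with associated function $Q$. Then $|Q-P|\le2\eta$, so $Q$ is uniformly bounded on $U$ and uniformly Lipschitz near $K$. It vanishes on $\Gamma_g\cap U$, so $|Q|\le\omega$ on $K$ by Lemma 1. Lemma 2 gives

$$|Q|\le\omega\quad\text{on }\{P=0\}\cap\overline\Pi.\tag{7}$$

Let $H$ and $H'$ be the monic polynomials in the last variable having the same zeros in $\mathbb D_D$ as $P$ and $Q$. Their coefficients are holomorphic near $\overline\Pi_{D-1}$.

On the distinguished boundary of $\Pi_{D-1}$, the function $H_{D-1}$ does not vanish. Since $P$ is square-free, the zeros of $P(w,\cdot)$ are simple and uniformly separated there. For small $\eta$, each is close to one simple zero of $Q(w,\cdot)$, near which $|\partial_yQ|$ is bounded below. By (7), corresponding zeros differ by at most $\omega$. The maximum principle, applied to the coefficients, gives $\sup_{\overline\Pi}|H'-H|\le\omega$.

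Let $B\subset\Pi$ be a closed real ball centered at $p$. The polynomials $H$ and $H'$ have the same type. By Lemma 3, $\Gamma_g\cap B$ is within $\omega$ of $\{P=0\}$. Add a condition (E1) that forces $\|f-g\|_1<v$. Lemma 4 then gives

$$|(E_f\triangle E_g)\cap B|\le\omega.\tag{8}$$

If $p\notin\Gamma_f$, use (E4) with $Q$ close to $1$, so that $\Gamma_g$ misses a ball about $p$. Together with (E1), this makes the left side of (8) zero.

Finally, impose $g\le M$, where $M\ge\sup f$. Then $E_f\triangle E_g\subset[0,1]^d\times[0,M]$. Finitely many of the balls cover this set. Intersecting their models and summing (8) proves (6).

For each model $T$ and positive integer $C$, consider the set of all $f\in T$ that are bounded by $C$ and satisfy (6) with this constant. Any two of its members satisfy (1), and this remains true in its $L_1$ closure. There are countably many such closures, and they cover $\mathcal S_d$. Enumerate them as $\mathcal K_1,\mathcal K_2,\dots$ ∎

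### III. PROOFS OF THE LEMMAS

**Proof of Lemma 1**

*A sampling estimate.* Let $W\subset\mathbb C^m$ be open and $K\subset W\cap\mathbb R^m$ compact. Suppose $h$ is holomorphic with $|h|\le1$ on $W$, and $|h|\le\varepsilon$ on $W\cap N^{-1}\mathbb Z^m$. Then each fixed derivative satisfies

$$\sup_K|\partial^\alpha h|\le C\big(\varepsilon^{1-\delta}+e^{-N/C}\big).\tag{9}$$

To prove this, choose $R$ so that polydiscs of radius $3R$ about points of $K$ lie in $W$. Put $\mu=\varepsilon+e^{-RN/e}$ and $k=\lfloor\log(1/\mu)\rfloor$. The estimate is trivial unless $k\ge1$.

At a real point $x$ within $R$ of $K$, interpolate in each variable at $2k$ consecutive grid points, $k$ on each side. Each univariate Lagrange polynomial is bounded at $x$ by $(k!)^2/((k-1)!\,k!)=k$. By Cauchy's estimate, the univariate remainder is at most $(k/(NR))^{2k}\le e^{-2k}$. Hence

$$|h(x)|\le(2k^2)^m(\varepsilon+me^{-2k})\le C\mu^{1-\delta/2}.$$

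Now F3 and Cauchy's estimate give (9).

*Graph points.* Use a class (E2) containing $f$ on a small polydisc. The oriented box integral $\int_{[a,b]}(g-f)$ is holomorphic and uniformly bounded in the $2d$ corner variables $(a,b)$. At grid points it is at most $\|f-g\|_N$ in modulus. Differentiating once in each $b_i$ and using (9) gives $|g-f|\le\omega$ near the given point. The graph of the analytic representative of $g$ lies in $\Gamma_g$, which proves the claim.

*Wall points.* Use a class (E3) containing $f$, on a polydisc $W$ where $|F_+(x',0)-F_-(x',0)|$ is bounded below. Put $\kappa=\gamma_g-\gamma$, so that $|\kappa|\le2\eta$. It suffices to prove $|\kappa|\le\omega$ near the given point. Indeed, for small $\eta$, each nearby wall point $(x',\gamma(x'),t)$ of $f$ has a counterpart $(x',\gamma_g(x'),t)$ in $\Gamma_g$.

Suppress $x'$ from the notation, and define

$$\mathcal G_\pm(u)=\pm\int_0^uG_\pm(s)\,qs^{q-1}\,ds=\pm G_\pm(0)u^q+O(u^{q+1}).$$

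Define $\mathcal F_\pm$ in the same way from $F_\pm$. Let $A=\{\rho<|u|<r/2\}$, where $\rho$ is chosen below, and take $4\eta\le\rho^q$. The functions

$$h_\pm(u)=\mathcal G_\pm\big(u(1\mp\kappa u^{-q})^{1/q}\big)-\mathcal F_\pm(u)$$

are holomorphic and uniformly bounded on $W\times A$. For real $x'$ and positive $u_\pm\in A$,

$$I(u_+,u_-):=h_+(u_+)-h_-(u_-)=\int_{\gamma-u_-^q}^{\gamma+u_+^q}(g-f)(x',y)\,dy.\tag{10}$$

Regard (10) as a function of $x'$ and the two limits of integration. It is holomorphic and uniformly bounded near each such real point. Integrating it in $x'$ over a small box gives a box integral of $g-f$, holomorphic in all $2d$ corner variables. Apply (9) and differentiate to undo the integration. This gives $|I|\le\omega$ on any fixed compact set of real $x'\in W$ and positive $u_\pm\in A$.

In the variables $\log u_\pm$, the function $I$ is holomorphic on a bidisc of radius $\Lambda=\frac12\log(r/(2\rho))$, centered at the logarithm of the geometric mean radius of $A$. The torus of that mean radius is covered by moving at most $\pi$ in each variable. Rescale the bidisc to unit size and apply F3 with real set $(-\frac12,\frac12)^2$. If $\rho$ is small enough, depending on $\delta$ and $r$, this gives $|I|\le\omega$ on the whole torus. Hence the constant Laurent coefficient of $I$ is at most $\omega$ in modulus.

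This coefficient can be computed. The function $u^k(1\mp\kappa u^{-q})^{k/q}$ has a constant term only when $k=lq$, and that term is then $(\mp\kappa)^l$. The constant coefficient of $h_\pm$ is therefore $-\kappa G_\pm(0)+O(\kappa^2)$, and that of $I$ is

$$-\kappa\,\big(G_+(0)-G_-(0)\big)+O(\kappa^2).$$

For small $\eta$, its modulus is at least a constant times $|\kappa|$. Thus $|\kappa|\le\omega$. ∎

**Proof of Lemma 2** Near $p$, the set $\Gamma_f$ lies in the zero set of a nonzero analytic function. Factor its germ over $\mathbb C$. Keep one copy of each irreducible factor whose zero set meets $\Gamma_f$ in dimension $d$ in every neighborhood of $p$. Let $P$ be their product. The discarded factors vanish only on a nowhere dense part of $\Gamma_f$ near $p$, so $P$ vanishes on $\Gamma_f$ by continuity.

It suffices to prove the estimate on the zero set $X\subset U$ of one retained factor. The real singular points of $X$ have dimension less than $d$. Stratification therefore gives a subanalytic real-analytic manifold $S\subset\Gamma^0\cap X_{\rm reg}$ of dimension $d$, with $p\in\overline S$.

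Let $\pi:M\to X$ be a resolution. The compact analytic set $\pi^{-1}(p)$ is connected. Indeed, irreducibility gives a basis of neighborhoods of $p$ in $X$ whose regular parts are connected, and hence whose preimages are connected.

Suppose the estimate fails. Exhaust $S$ by compact sets $K_k$ whose relative interiors increase to $S$. There are then $Q_k$ with $|Q_k|\le1$, numbers $\varepsilon_k\in(0,1)$, and points $z_k\to p$ in $X$, such that

$$\sup_{K_k}|Q_k|\le\varepsilon_k,\qquad |Q_k(z_k)|>\varepsilon_k^{1-\delta}.$$

Put $u_k=\log|Q_k\circ\pi|/\log(1/\varepsilon_k)$. Let $u$ be the upper semicontinuous regularization of $\limsup u_k$. It is plurisubharmonic, with the value $-\infty$ allowed [26].

Complexifying a real parametrization of $S$ gives local coordinates on $X_{\rm reg}$ in which $S$ is an open subset of $\mathbb R^d$. By F3, $u\le-1$ on $\pi^{-1}(S)$.

By properness and curve selection, there is a real-analytic arc $\alpha$ with $\alpha(0)\in\pi^{-1}(p)$ and $\alpha(s)\in\pi^{-1}(S)$ for small $s>0$. Extend $\alpha$ holomorphically. Then $u\circ\alpha$ is subharmonic. A segment is not thin at its endpoint [25], so $u(\alpha(0))\le-1$.

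A plurisubharmonic function is constant on a compact connected analytic set. Hence $u\le-1$ on all of $\pi^{-1}(p)$, and $u<-1+\delta/2$ on a neighborhood of it. By Hartogs' lemma [26] and properness, $u_k\le-1+\delta$ over a fixed neighborhood of $p$ for all large $k$. This contradicts the choice of $z_k$. ∎

**Proof of Lemma 3** Primes denote objects associated with $H'$. Integration by parts in (5) gives $s_0'=s_0$ and, for $a\ge1$,

$$s_a'-s_a=-\frac a{2\pi i}\oint y^{a-1}\log(H_j'/H_j)\,dy.\tag{11}$$

By downward induction, $|H_j'-H_j|\le C\varepsilon$ on $\overline\Pi_j$ for every $j$.

Choose closed discs $L_j\subset\mathbb D_j$ with $K\subset L_1\times\dots\times L_D$. A *chart* at level $j$ is a holomorphic map $\phi$ from the unit polydisc of $\mathbb C^j$ into a compact subset of $\Pi_j$, such that $H_j\circ\phi$ vanishes only on coordinate hyperplanes. Each chart comes with a compact subset of its domain, called its *core*.

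The claim is that at each level there are finitely many charts, depending only on $H$, with the following property. For every $H'$ as in the lemma, each chart $\phi$ has a holomorphic companion $\phi'$ such that

1. $|\phi'-\phi|\le C\varepsilon$;
2. $H_j'\circ\phi'$ and $H_j\circ\phi$ have the same zero set;
3. the images of the cores under the maps $\phi'$ cover $L_1\times\dots\times L_j$.

At level $D$ this proves the lemma. At level $0$ it is trivial. Assume it at level $j-1$, and put $m=m_j$. If $m=0$, simply adjoin the coordinate $y$ to $\phi$ and $\phi'$. Suppose now that $m\ge1$.

*Comparison of roots.* Off the coordinate hyperplanes, both $H_j(\phi(w),\cdot)$ and $H_j'(\phi'(w),\cdot)$ have exactly $m$ distinct zeros, by property 2. These zeros are locally holomorphic in $w$. Replace each $w_i$ by $w_i^{m!}$, and the core by its preimage. The zeros become single-valued and, being bounded, extend to holomorphic functions $r_1,\dots,r_m$ and $r_1',\dots,r_m'$ on the polydisc. By continuity they list all the zeros for every $w$.

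Choose a smaller concentric polydisc $\Delta$ containing the core, and let $\mathbb T$ be its distinguished boundary. On $\mathbb T$ the $r_i$ are uniformly separated. By Rouché's theorem, $H_j'(\phi'(w),\cdot)$ has zeros in a small fixed disc around each $r_i(w)$. Since it has only $m$ distinct zeros, each disc contains exactly one, with the same multiplicity as $r_i(w)$.

Formula (11) with $a=1$, applied on the boundary of this disc, shows that the two zeros differ by at most $C\varepsilon$. As $\mathbb T$ is connected, the primed roots can be labeled accordingly. The maximum principle gives

$$|r_i'-r_i|\le C\varepsilon\quad\text{on }\Delta.\tag{12}$$

For $i\ne k$, both $r_i-r_k$ and $r_i'-r_k'$ vanish only on coordinate hyperplanes. Their quotient is therefore $w^\nu$ times a unit, with $\nu\in\mathbb Z^{j-1}$. On $\mathbb T$ the quotient is within $C\varepsilon$ of $1$, so its winding numbers vanish and $\nu=0$. The maximum principle now gives

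$$|(r_i'-r_k')-(r_i-r_k)|\le C\varepsilon\,|r_i-r_k|\quad\text{on }\Delta.\tag{13}$$

*New charts.* Apply F2 to the functions $y-r_i(w)$ and $r_i(w)-r_k(w)$, near the product of the core with a closed disc slightly larger than $L_j$. This uses only $H$. In each local coordinate system these functions are monomials times units. For each pair, one of $y-r_i$ and $y-r_k$ then divides the other, because their difference is also a monomial times a unit [21, Lemma 4.7].

Call $k$ *admissible* in a coordinate polydisc if all quotients $(y-r_k)/(y-r_i)$ are holomorphic there. Shrink the polydiscs so that these quotients are bounded. If $k$ is not admissible, some $(y-r_i)/(y-r_k)$ is holomorphic and vanishes at the center. Shrink further so that its modulus is less than $1/2$. By properness, finitely many compact cores of these polydiscs cover the preimage of the compact set under consideration.

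For each such polydisc and each admissible $k$, define

$$\psi=(\phi(w),y),\qquad\psi'=(\phi'(w),y'),\qquad y'=y+r_k'(w)-r_k(w).$$

Then $\psi$ is a chart, and property 1 follows from (12). By (13) and admissibility,

$$|(y'-r_i')-(y-r_i)|\le C\varepsilon\,|r_i-r_k|\le C\varepsilon\,|y-r_i|.$$

Thus $y'=r_i'$ exactly when $y=r_i$, which is property 2.

For property 3, take $w$ in a core at level $j-1$ and $y'\in L_j$. Suppose first that $y'$ is not a primed root. Let $r_k'(w)$ be the primed root nearest to $y'$, and put $y=y'-r_k'+r_k$. Since $|r_i'-r_k'|\le2|y'-r_i'|$, estimate (13) gives

$$0<|y-r_k|\le2|y-r_i|\quad\text{for all }i.$$

The point $(w,y)$ has a preimage in one of the new cores, and this inequality forces $k$ to be admissible there. Hence $(\phi'(w),y')$ is covered. The union of the images of the cores is compact, so the points where $y'$ is a root are covered as limits. ∎

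**Proof of Lemma 4** Only small $\varepsilon$ need be considered. Put $\lambda(z)=\operatorname{dist}(z,Z)$ for $z\in B$. First,

$$|\{z\in B:\lambda(z)\le\varepsilon\}|\le C\varepsilon.\tag{14}$$

By Wirtinger's formula [27], the $2d$-dimensional volume of $Z\cap\{|\operatorname{Im}z|\le3\varepsilon\}$ is the sum of the volumes of its projections to the coordinate hyperplanes, counted with multiplicity. The multiplicities are bounded almost everywhere by uniform finiteness. This volume is therefore at most $C\varepsilon^d$.

By Lelong's inequality [27], a ball of radius $\varepsilon$ inside $U$ and centered on $Z$ contains volume at least $c\varepsilon^{2d}$ of $Z$. The points of $Z$ within $\varepsilon$ of $B$ can thus be covered by $C\varepsilon^{-d}$ balls of radius $2\varepsilon$. Since $D=d+1$, this proves (14).

The set of local maximum values of $\lambda$ on $B$ is bounded, countable and subanalytic, hence finite. Let $\lambda_0$ be its least positive element, and suppose $\varepsilon<\lambda_0/2$. Each component of $\{z\in B:\lambda(z)>\varepsilon\}$ contains a local maximum point $z_0$. It therefore contains all points of $B$ within $\lambda_0/2$ of $z_0$, and has measure at least some fixed $v>0$.

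On each such component, the indicators of $E$ and $E'$ are almost everywhere constant. If $|E\triangle E'|<v$, the two constants agree. The lemma now follows from (14). ∎

### IV. PROOF OF LOWER BOUNDS

**Proof of Theorem 3** *(a)* Let $N_1<N_2<\cdots$ be bin numbers, with arbitrary accompanying sample sizes, and let $c>0$. For signs $\sigma_k=\pm1$, put

$$f_\sigma(x)=1+a\sum_k\sigma_ke^{-cN_k/2}\cos(2\pi N_kx_1).$$

For small $a>0$, these are positive analytic densities on the cube.

Changing $\sigma_k$ leaves the bin probabilities at resolution $N_k$ unchanged and moves the density by $(4a/\pi)e^{-cN_k/2}$ in $L_1$. For large $k$, the risk at that resolution is thus at least $e^{-cN_k}$ for a set of sign sequences of probability at least $1/2$. Some sign sequence belongs to infinitely many of these sets. This proves the statement for exact data.

Suppose $N_n\le K\log n$ along a subsequence. If $N_n$ is unbounded along it, pass to a strictly increasing subsequence and take $c=\eta/K$. Otherwise some value $N$ recurs infinitely often, and the densities $1\pm\frac12\cos(2\pi Nx_1)$ cannot be distinguished.

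*(b)* Put $\Delta=c_0n^{-1/2}N^{-2}$, with $c_0\le1/16$. The values $\theta\in[1/8,7/8]$ at distance at least $1/(4N)$ from the grid form a set of measure at least $1/4$. Fix such a $\theta$.

The counts in the $N$ slabs perpendicular to the first axis are sufficient. Each slab has probability at least $1/(2N)$, and the derivative of this probability with respect to the parameter is $O(N)$ on $[\theta,\theta+\Delta]$. The $\chi^2$ divergence for one observation is therefore at most $CN^4\Delta^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two laws of the counts by $1/2$.

Integrating over $\theta<x_1<\theta+\Delta$ gives $H^2(f_\theta,f_{\theta+\Delta})\ge c\Delta^{1+\beta}$. By the two-point testing bound, the squared Hellinger risk is at least $c\Delta^{1+\beta}/16$ at one of the two parameters. For each $n$, the parameters with such a risk thus have measure at least $1/8$. Some parameter belongs to infinitely many of these sets. ∎

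## REFERENCES

[1] R. Willett and R. Nowak, "Multiscale density estimation," technical report, 2003.

[2] P. Hall and M. Wand, "On the accuracy of binned kernel density estimators," *J. Multivariate Anal.*, vol. 56, 1996.

[3] A. Meister, "Optimal convergence rates for density estimation from grouped data," *Statist. Probab. Lett.*, vol. 77, 2007.

[4] S. Sarkar and S. Baichoo, "Junction geometry survives an unidentifiable blur," arXiv:2610.23912, 2026.

[5] G. Bareilles, J. Aspman, J. Němeček, and J. Mareček, "Piecewise polynomial regression of tame functions via integer programming," arXiv:2311.13544, 2023.

[6] C. Kinn and P. Petersen, "Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks," arXiv:2607.01266, 2026.

[7] A. Harten, "ENO schemes with subcell resolution," *J. Comput. Phys.*, vol. 83, 1989.

[8] F. Aràndiga, A. Cohen, R. Donat, and N. Dyn, "Interpolation and approximation of piecewise smooth functions," *SIAM J. Numer. Anal.*, vol. 43, 2005.

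[9] A. Cohen, O. Mula, and A. Somacal, "High order recovery of geometric interfaces from cell-average data," *ESAIM: M2AN*, 2025.

[10] D. Gottlieb and C.-W. Shu, "On the Gibbs phenomenon and its resolution," *SIAM Review*, vol. 39, 1997.

[11] D. Batenkov and Y. Yomdin, "Algebraic Fourier reconstruction of piecewise smooth functions," *Math. Comp.*, vol. 81, 2012.

[12] J. Lasserre and M. Putinar, "Algebraic-exponential data recovery from moments," *Discrete Comput. Geom.*, vol. 54, 2015.

[13] S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. Lasserre, "Semi-algebraic approximation using Christoffel–Darboux kernel," *Constr. Approx.*, vol. 54, 2021.

[14] R. Platte, L. Trefethen, and A. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Review*, vol. 53, 2011.

[15] W. Pleśniak, "L-regularity of subanalytic sets in $\mathbb R^n$," *Bull. Polish Acad. Sci. Math.*, vol. 32, 1984.

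[16] A. Parusiński and L. Păunescu, "Arc-wise analytic stratification, Whitney fibering conjecture and Zariski equisingularity," *Adv. Math.*, vol. 309, 2017.

[17] G. Binyamini and D. Novikov, "Complex cellular structures," *Ann. of Math.*, vol. 190, 2019.

[18] A. Barron and T. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

[19] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

[20] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[21] E. Bierstone and P. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[22] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[23] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bull. Polish Acad. Sci. Math.*, vol. 32, 1984.

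[24] E. Bierstone and P. Milman, "Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant," *Invent. Math.*, vol. 128, 1997. (The existence theorem is due to Hironaka.)

[25] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[26] M. Klimek, *Pluripotential Theory*. Oxford University Press, 1991.

[27] E. Chirka, *Complex Analytic Sets*. Kluwer, 1989.
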